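# Linear manifold estimation for functional data on sparse graphs: a square-root threshold and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a sparse conditional independence graph helps in estimating the leading constraint of a linear manifold, that is, the time-varying combination of $M$ curves with the smallest integrated variance. The curves are Gaussian, have finite rank and are observed without noise on $n$ subjects. The two smallest eigenvalues of the manifold problem differ by a factor of at least two. No condition number is bounded, so the constraint may be nearly exact. The loss is the relative excess variance.

For rank-one curves and the worst graph of maximal degree $d\ge3$, the minimax loss is infinite if $n\le\sqrt{(d-2)M}-d+1$, even when the graph is known. It is finite if $n\ge\sqrt{(d+2)M}-1$, even when the graph is unknown. For a known graph, large $M$ and $n\ge C\sqrt{dM}\log^3M$, its exact order is $\min\{\sqrt{M/n},M/n\}$. The upper bounds extend to curves of any finite rank.

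*Keywords:* Multivariate functional data, Linear manifold, Gaussian graphical model, Minimax lower bound

## 1 Introduction

Brain imaging studies often record one curve for each of many regions on a small number of subjects. The linear manifold model of Chiou and Müller (2014) summarizes such data by time-varying linear combinations of the curves whose variance is zero or nearly zero. The coefficients are the eigenvectors belonging to the smallest eigenvalues of a matrix $A$, which is built from the covariance matrix $\Sigma$ of the Karhunen–Loève scores.

Pircalabelu and Claeskens (2022) proposed to estimate these combinations when the number $M$ of curves exceeds the sample size $n$, by assuming that $\Sigma^{-1}$ is sparse. With $L$ scores per curve and $s$ nonzero entries, their bound on the eigenvector error has order
$$ML\sqrt{(ML+s)\log(ML)/n}.\tag{1}$$
They point out that this needs $n$ to grow much faster than $M$. Their analysis also assumes that the spectrum of $\Sigma$ is bounded above and below. As we note in Section 2, this keeps the variance of every normalized combination away from zero. It therefore excludes the nearly exact constraints that motivate the model.

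We ask what any estimator can gain from the graph when such constraints are allowed. We consider noiseless Gaussian curves of finite rank whose leading constraint is separated by an eigengap, and we measure the relative excess variance of the estimated combination. For $L=1$, large $M$ and the worst graph of maximal degree $d\ge3$, the answer is as follows.

| Sample size | Minimax loss | Graph |
|---|---|---|
| $n\le\sqrt{(d-2)M}-d+1$ | infinite | known or unknown |
| $n\ge\sqrt{(d+2)M}-1$ | finite | known or unknown |
| $C\sqrt{dM}\log^3M\le n\le CM$ | order $\sqrt{M/n}$ | known |
| $n\ge CM$ | order $M/n$ | known or unknown |

Thus the direction of a sufficiently exact constraint can be recovered from about $\sqrt{dM}$ subjects, and in general not from fewer. The relative excess variance tends to zero uniformly only if $n/M\to\infty$. These obstacles are specific to functional data. For scalar data and fixed $d$, order $\log M$ subjects give bounded loss (Section 5).

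Work on functional graphical models, such as Qiao et al. (2019) and Zapata et al. (2022), concentrates on recovering the graph. Li et al. (2026) obtain minimax rates for the interaction operators under a spectral stability condition. For scalar data, Misra et al. (2020) and Kelner et al. (2020) recover the graph without a bound on the condition number. We know of no earlier lower bound for graph-informed linear manifolds.

Section 2 sets up the model, Section 3 constructs the estimator and Section 4 states the results. Sections 5 and 6 contain extensions and a discussion. The proofs are in the Supplementary Materials.

## 2 Graph-informed linear manifold and its loss

We observe $n$ independent copies of the $M\ge2$ curves
$$U_j(t)=\sum_{l=1}^L\xi_{jl}\phi_{jl}(t),\qquad t\in[0,1],$$
where $\phi_{j1},\dots,\phi_{jL}$ are bounded and orthonormal. The score vector $\xi\sim N(0,\Sigma)$ has length $p=ML$, and $\Sigma$ is positive definite.

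Almost surely, $L$ subjects reveal the span of $\phi_{j1},\dots,\phi_{jL}$ for each $j$. The graph and the losses below do not depend on the orthonormal basis chosen in each span. We may therefore treat the $\phi_{jl}$ as known and the scores as observed.

As in Pircalabelu and Claeskens (2022), a vector $b\in\mathbb R^p$ defines coefficient functions $\beta_j=\sum_lb_{jl}\phi_{jl}$. Let $\mathcal H\subset L^2[0,1]$ be the span of the products $\phi_{jl}\phi_{jl'}$. For $x\in\mathbb R^p$ define $W(x):\mathbb R^p\to\mathcal H$ by $W(x)b=\sum_{j,l}x_{jl}\beta_j\phi_{jl}$. The manifold matrix is
$$A=A(\Sigma)=E\,W(\xi)^*W(\xi),\qquad b^\top Ab=\int_0^1\operatorname{var}\Big\{\sum_j\beta_j(t)U_j(t)\Big\}dt .$$
The map $\Sigma\mapsto A(\Sigma)$ is linear and preserves the positive semidefinite order $\preceq$. Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $A$, and let $b_1$ be a unit eigenvector for $\gamma_1$. Two applications of the Cauchy–Schwarz inequality give
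$$b^\top A(I)b=\sum_j\int\beta_j^2\sum_l\phi_{jl}^2\ \ge\sum_{j:\,\beta_j\ne0}\frac{\int\beta_j^4}{\int\beta_j^2}\ \ge|b|^2 .$$
Hence $\gamma_1\ge\operatorname{eig}_{\min}(\Sigma)$, and a constraint can be nearly exact only if $\Sigma$ is nearly singular.

Our loss is the relative excess variance $\ell$, which also controls the angle to $b_1$:
$$\ell(b)=\frac{b^\top Ab}{\gamma_1|b|^2}-1\ \ge\ \Big(\frac{\gamma_2}{\gamma_1}-1\Big)\sin^2\angle(b,b_1).\tag{2}$$

For a graph $G$ on the curves with edge set $E$, let $\mathcal L=\mathcal L(G)$ be the space of symmetric $p\times p$ matrices whose $(j,k)$ block vanishes whenever $j\ne k$ are not adjacent. Its dimension is
$$m(G)=ML(L+1)/2+L^2|E| .$$
We write $m=m(G)$ when $G$ is fixed. Both $p$ and $\dim\mathcal H$ are at most $m$. If $L=1$ and all degrees are at most $d$, then $2m\le(d+2)M$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$. Sample covariance matrices are not centered.

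## 3 Obtaining the estimator

Let $C_0$ be a large constant. If $n\ge C_0p$, we use an eigenvector for the smallest eigenvalue of $A(S)$, where $S$ is the sample covariance matrix.

Otherwise, form six disjoint blocks of $\nu=\min\{\lfloor n/6\rfloor,p\}$ subjects. Steps 1 and 2 use one block each. The other four blocks have sample covariance matrices $S_1,\dots,S_4$. Put
$$\lambda=\sqrt{p/\nu},\qquad k=\lceil p/\lambda\rceil,\qquad\theta=\nu/\log^2m .$$

**Step 1 (pilot).** Let $n_0$ be the least positive integer with $(n_0+1)(n_0+2)>2m$, and let $S$ be the sample covariance matrix of $n_0$ subjects. Put $\kappa=cn_0^{-3}$ for a small $c$, and $\Lambda=100p/\kappa$. Choose a positive definite $\Sigma'$ with inverse in $\mathcal L$ such that
$$\operatorname{tr}(\Sigma'^{-1}S)<100p,\qquad\operatorname{tr}(QS)>\kappa\operatorname{tr}(Q\Sigma')\quad\text{for all nonzero }Q\succeq0\text{ in }\mathcal L.\tag{3}$$

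**Step 2 (a lower bound for $\Sigma$).** Divide the second block into $K=\lceil16\log(100p)\rceil$ batches of size $\lfloor\nu/K\rfloor$. In each batch, project $\sum_i\Sigma'^{-1/2}\xi_i\xi_i^\top\Sigma'^{-1/2}$ onto $\Sigma'^{1/2}\mathcal L\Sigma'^{1/2}$ in the Frobenius inner product. Let $T\in\mathbb R^m$ be the coordinates of this projection in an orthonormal basis, and round them to $\bar T=\lfloor\Lambda mT\rfloor$. Compute $\tilde S=E_{\Sigma'}(\xi_1\xi_1^\top\mid\bar T)$ under the pilot law. Combine the batches into
$$N=\Big(\frac8K\sum_{r=1}^K\tilde S_r^{-1}\Big)^{-1},\qquad A_0=A(N).$$

**Step 3 (preconditioning).** For a positive definite matrix $D$ and an operator $0\preceq\omega\preceq I$ on $\mathcal H$, write
$$\mathcal T(D)=E_{z\sim N(0,N)}W(z)D^{-1}W(z)^*,\qquad A_\omega(\Sigma)=E_{\xi\sim N(0,\Sigma)}W(\xi)^*\omega W(\xi).$$
Take $\omega=\{I+\mathcal T(A_0)/\theta\}^{-1}$ and $A_1=A_0+A_\omega(S_1)$. Change the coordinates of $b$ so that $A_1=I$. Let $B$ be the matrix of the original squared length in the new coordinates, and let $P$ project onto its $k$ leading eigenvectors.

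**Step 4 (first candidate).** Set $b'=Pz$, where $z$ is an independent standard normal vector.

**Step 5 (second candidate).** Set
$$\Omega=\frac kpI+\frac{k\,PB}{\operatorname{tr}(PB)}+\frac{A(S_2)}\lambda,\qquad b''\in\arg\min_{b\neq0}\frac{b^\top\{I+\lambda\Omega^{-1}+A(S_3)\}b}{b^\top Bb}.$$

**Step 6 (validation).** Return, in the original coordinates, the candidate with the smaller value of $b^\top A(S_4)b/b^\top Bb$.

If a step cannot be carried out, return a fixed nonzero vector. The graph enters only in Steps 1 and 2. Their purpose is to produce a matrix $N\preceq\Sigma$ that matches $\Sigma$ up to a constant factor and a term of rank $O(m\log^3m/n)$. Above the square-root threshold, this rank is small compared with $n$.

## 4 Theoretical properties

**Regularity conditions.** Let $\mathcal P(G)$ consist of the models of Section 2 that satisfy

(a) $\Sigma^{-1}\in\mathcal L(G)$;

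(b) $\gamma_2\ge2\gamma_1$.

For a class $\mathcal P$, let $R_n(\mathcal P)$ be the infimum of the numbers $x$ for which some estimator, possibly randomized, has $\Pr\{\ell(\hat b)\le x\}\ge2/3$ throughout $\mathcal P$. It is infinite if there is no such $x$. The class $\mathcal P(G)$ corresponds to a known graph, and a union of such classes to an unknown graph.

**Proposition 1 (lower bounds).** *Let $L=1$.*

*(i) Suppose that $d\ge3$ and $1\le n\le\sqrt{(d-2)M}-d+1$. There is a graph $G$ of maximal degree at most $d$ with the following property. For every $g\ge2$ and every estimator, some model in $\mathcal P(G)$ with $\gamma_2\ge g\gamma_1$ has*
$$\Pr\{\sin^2\angle(\hat b,b_1)>1/20\}\ge1/2 .$$
*In particular, $R_n(\mathcal P(G))=\infty$.*

*(ii) If $M\ge61$, there is a forest $G$ of maximal degree three such that, for all $n\ge1$,*
$$R_n(\mathcal P(G))\ge c\min\{\sqrt{M/n},\,M/n\}.$$

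**Proposition 2 (threshold).** *Let $G_1,\dots,G_J$ be graphs with $m(G_i)\le m$. If $(n+1)(n+2)>2m$, then*
$$R_n\big(\mathcal P(G_1)\cup\dots\cup\mathcal P(G_J)\big)\le CJ^{12}m^5 .$$

**Proposition 3 (rate).** *Let $G$ be any graph. If $n\ge C\sqrt m\log^3m$, then the estimator of Section 3 satisfies*
$$\ell(\hat b)\le C\min\{\sqrt{p/n},\,p/n\}$$
*with probability at least $2/3$ throughout $\mathcal P(G)$. If $n\ge C_0p$, the bound holds under condition (b) alone.*

For $L=1$, apply Proposition 2 to all graphs of maximal degree at most $d$. By (2), once $n\ge\sqrt{(d+2)M}-1$, the resulting bound on the angle tends to zero as $\gamma_2/\gamma_1\to\infty$. In the range of Proposition 1(i), no value of this ratio suffices. The threshold is therefore $(1+o(1))\sqrt{dM}$ when $d\to\infty$ and $d=o(M)$. Propositions 1(ii) and 3 match up to absolute constants. In particular, the degree affects the threshold but not the worst-case rate.

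This threshold is much larger than the sample size needed for the maximum likelihood estimator to exist, which is at most $d+1$ (Gross and Sullivant, 2018; Bernstein et al., 2021). Square roots do occur in that problem for complete bipartite graphs (Blekherman and Sinn, 2019). The dimension count in Proposition 2 is the one familiar from the rank bounds of Barvinok (1995) and Pataki (1998).

The lower bounds borrow two ideas. One is to replace a node by a path of strongly coupled copies, as in minor embedding (Choi, 2008). The other is that a covariance spike below the scale $\sqrt{M/n}$ is hard to locate, which is familiar from the transition of Baik et al. (2005).

## 5 Extensions

**Bounded spectrum.** The star model in the proof of Proposition 1(ii) can be used directly, with $M-1$ leaves and all $\phi_j\equiv1$. For $n\ge M$, the spectrum of $\Sigma$ then lies in $[1/8,2]$, the number of nonzero entries of $\Sigma^{-1}$ is $3M-2$, and $\ell\le C\sin^2\angle(b,b_1)$. So the worst-case eigenvector error is at least $c\sqrt{M/n}$ under the conditions of Pircalabelu and Claeskens (2022). Proposition 3 attains this order. For $L=1$, $s=3M-2$, $n\ge C_0M$ and condition (b), the bound (1) can thus be improved by a factor of order $M\sqrt{\log M}$ and no more.

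**Scalar data.** Suppose that $L=1$ and that all curves share one eigenfunction, so that $A$ is proportional to $\Sigma$. Let $\Theta=\Sigma^{-1}$ have its largest diagonal entry at $j$. The vector $w=\Theta e_j$ has at most $d+1$ nonzero entries, and
$$w^\top\Sigma w/|w|^2\le1/\Theta_{jj}\le(d+1)\operatorname{eig}_{\min}(\Sigma).$$
If $n\ge Cd\log M$, all principal submatrices of order $d+1$ are estimated within a factor two with high probability. Minimizing the empirical variance over $(d+1)$-sparse unit vectors then gives $\ell\le4(d+1)$. By contrast, the examples in Proposition 1 need only two distinct eigenfunctions.

**Several coarseness scales.** In those examples, split region $j$ into two regions with curves $U_j\pm\epsilon_j\phi_j$, where the $\epsilon_j$ are independent normal variables with known variance. Each coarse curve is the average of its two fine curves, and the fine graph has degree at most $2d+1$. The fine data add only independent noise. Proposition 1 therefore continues to hold for the coarse manifold when a finer scale with a sparse graph is also observed.

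## 6 Discussion

Without control of the condition number, a sparse graph lowers the sample size at which the loss becomes finite from order $M$ to order $\sqrt{dM}$. A vanishing relative excess variance still requires $n/M\to\infty$. The coarse scale of the fMRI example of Pircalabelu and Claeskens (2022), with $n=6$ and $M=64$, falls under Proposition 1(i) with $d=3$. This is a worst-case statement. It shows that guarantees at such sizes need assumptions beyond sparsity and an eigengap.

Several questions remain open. We have not determined the rate for an unknown graph when $n=o(M)$, or within the logarithmic window above the threshold. The estimator establishes what is statistically possible, and we do not claim that it can be computed efficiently. The upper bounds cover one constraint and noiseless curves of finite rank.

# Supplementary Materials

We write $\|\cdot\|$ for the operator norm and use five published inequalities.

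**(F1)** If $Q\ne0$ is symmetric and $z$ is standard normal, then
$$\Pr\big[|z^\top Qz|\le\epsilon\{(\operatorname{tr}Q)^2+2\|Q\|_F^2\}^{1/2}\big]\le C\sqrt\epsilon$$
(Carbery and Wright, 2001).

**(F2)** The singular values of a standard normal $d_1\times d_2$ matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+s$ of $\sqrt{d_1}$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $0\preceq Y_i\preceq I_p$ are independent and $\sum EY_i\succeq\mu I$, then $\sum Y_i\succeq\mu I/2$ with probability at least $1-pe^{-\mu/8}$ (Tropp, 2012).

**(F4)** Independent $p\times p$ matrices $Y_i\succeq0$ satisfy
$$E\Big\|\sum Y_i\Big\|\le2\Big\|\sum EY_i\Big\|+C\log(2p)\,E\max_i\|Y_i\|$$
(Tropp, 2016).

**(F5)** Let $X$ be a $d_1\times d_2$ matrix with centered, jointly normal entries. Put $\sigma^2=\max\{\|EXX^\top\|,\|EX^\top X\|\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then $\Pr(\|X\|\ge s)\le(d_1+d_2)e^{-s^2/(2\sigma^2)}$ (Tropp, 2012), and $E\|X\|\le C\{\sigma+v\log^{3/2}(d_1+d_2)\}$ (Bandeira et al., 2023).

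## S1 Proof of Proposition 1

For a vector model $N(0,\Gamma)$, define the two losses $\ell$ and $\sin^2$ as in (2), with $\Gamma$ in place of $A$. The first lemma embeds a vector problem on an arbitrary graph in a functional problem of bounded degree.

**Lemma 1.** *Let $d\ge3$, and let $G_0$ be a graph on $q$ nodes with*
$$\sum_v\{1+\lceil\deg(v)/(d-2)\rceil\}\le M .$$
*There is a graph $G$ on $M$ nodes, of maximal degree at most $d$ and a forest if $G_0$ is one, with the following property.*

*Let $g\ge2$. Let $\mathcal C$ be a compact set of positive definite matrices with inverses in $\mathcal L(G_0)$, whose two smallest eigenvalues have ratio greater than $g$. Fix one of the two losses and $x>0$. Suppose that every estimator based on $n$ draws from $N(0,\Gamma)$ has, for some $\Gamma\in\mathcal C$, loss above $x$ with probability at least $3/4$. Then every estimator of $b_1$ has loss above $x/2$ with probability at least $1/2$ in some model of $\mathcal P(G)$ with $\gamma_2\ge g\gamma_1$.*

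*Proof.* Replace each node $v$ by a path $v_0,v_1,\dots$, consisting of an original $v_0$ and $\lceil\deg(v)/(d-2)\rceil$ copies. Attach each edge $e=uv$ of $G_0$ to copies $u(e)$ and $v(e)$, using each copy at most $d-2$ times. Add isolated nodes to reach $M$ nodes. These count as copies and carry independent standard normal scores. This defines $G$.

For $\Gamma\in\mathcal C$ and $\Theta=\Gamma^{-1}$, give the scores on the paths the precision form
$$\sum_v\Theta_{vv}\xi_{v_0}^2+2\sum_{e=uv}\Theta_{uv}\xi_{u(e)}\xi_{v(e)}+\epsilon^{-2}\sum_v\sum_{i\ge1}(\xi_{v_i}-\xi_{v_{i-1}})^2 .$$
Its matrix respects $G$. Use the coordinates $y_v=\xi_{v_0}$ and $z_{vi}=(\xi_{v_i}-\xi_{v_{i-1}})/\epsilon$, which do not depend on $\Gamma$. As $\epsilon\to0$, the form converges to $y^\top\Theta y+|z|^2$, uniformly over $\mathcal C$.

The form is therefore positive definite for small $\epsilon$, and $\Gamma_\epsilon=\operatorname{cov}(y)$ tends to $\Gamma$. Moreover, the law of $n$ draws of $(y,z)$ tends in total variation to that of $n$ draws from $N(0,\Gamma)\otimes N(0,I)$. Both convergences are uniform over $\mathcal C$.

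Give the originals the eigenfunction $\sqrt2\,1_{[0,1/2]}$ and the copies the eigenfunction $\sqrt2\,1_{(1/2,1]}$. Then $A=\operatorname{diag}(2\Gamma_\epsilon,A')$, where $A'$ is twice the covariance matrix of the copies. After fixing $\epsilon$, multiply the scores of all copies by a constant so large that $A'\succeq2(g+x)\operatorname{eig}_{\min}(\Gamma_\epsilon)I$ throughout $\mathcal C$. This changes neither the graph nor the information in the data. For small $\epsilon$ we have $\gamma_2\ge g\gamma_1$.

Let $w$ be the part of $b$ on the originals, replaced by a fixed nonzero vector if it vanishes. By the block structure, the loss of $b$ is at least the smaller of $x$ and the loss of $w$ for $\Gamma_\epsilon$. The latter converges to the loss for $\Gamma$, uniformly in $w$ and $\Gamma$.

Given an estimator of $b_1$ and $n$ draws from $N(0,\Gamma)$, append independent standard normal coordinates, transform to scores, apply the estimator and keep $w$. The hypothesis applies to this vector estimator. The uniform convergences give the conclusion for small $\epsilon$. $\square$

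*Proof of part (i).* Let $G_0$ be the complete graph on $q=n+2$ nodes. The number of nodes required by Lemma 1 is at most
$$\frac{q(q+2d-6)}{d-2}\le\frac{(n+d-1)^2}{d-2}\le M .$$
Take $\Gamma_u=I-(1-\sigma^2)uu^\top$, where $\sigma^{-2}>g$ and $u$ is uniform on the unit sphere. Let $X$ be the $q\times n$ data matrix.

The likelihood depends on $u$ only through $X^\top u$. Given $X$, the direction of the projection of $u$ on the two-dimensional space $\ker X^\top$ is therefore uniform. As $\sigma\to0$, $X^\top u\to0$ in probability. The smallest singular value of $X$ is at least that of $(I-uu^\top)X$, which is almost surely positive and has a law free of $\sigma$. Hence the length of the projection tends to one in probability.

For a uniform angle $\vartheta$ we have $\Pr(\sin^2\vartheta>1/8)>0.76$. Thus, for small $\sigma$, every estimator $w$ has $\sin^2\angle(w,u)>1/10$ with probability at least $3/4$, on average over $u$ and hence for some $u$. Lemma 1 gives the first claim. The second follows from (2) by letting $g\to\infty$. $\square$

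*Proof of part (ii).* Let $G_0$ be the star with $k=\lfloor(M-1)/3\rfloor\ge20$ leaves. With $d=3$, Lemma 1 requires $3k+1$ nodes. Put
$$r=\tfrac1{40}\min\{\sqrt{k/n},\,k/n\},\qquad\alpha=\sqrt{r/k}.$$
For $u\in\{\pm\alpha\}^k$ and independent standard normal $z_0,\dots,z_k$, let $y_0=z_0/2$ and $y_j=u_jz_0+z_j$. The covariance matrix $\Gamma_u$ has its inverse in $\mathcal L(G_0)$. For $w=(w_0,w')$,
$$w^\top\Gamma_uw=(w_0/2+u^\top w')^2+|w'|^2 .$$
Since $(\Gamma_u^{-1})_{00}=4(1+r)$, the smallest eigenvalue satisfies $\gamma\le1/\{4(1+r)\}$. The next eigenvalue is at least one, as is seen by restricting to $w_0=0$.

Let $|w|=1$ and write $w'=su/\sqrt r+w_\perp$ with $w_\perp\perp u$. The matrix $\Gamma_u-\gamma I$ is singular, so completing the square gives
$$\gamma\,\ell(w)=(1-\gamma)|w_\perp|^2+(1+r-\gamma)(s+\rho w_0\sqrt r)^2,\qquad\rho=\frac1{2(1+r-\gamma)} .$$
Suppose that $\ell(w)\le r/16$. Then $|w'|^2\le\gamma(1+\ell)\le1/4$, so $w_0^2\ge3/4$. The display yields
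$$|s+\rho w_0\sqrt r|\le\frac{\rho\sqrt r}4,\qquad|w_\perp|^2\le\frac r{48(1+r)} .$$
Consequently $|s|\ge\sqrt r/\{4(1+r)\}$ and $|w_\perp|^2\le(1+r)s^2$. Hence
$$\cos^2\angle(w',u)\ge1/(2+r).\tag{4}$$

Now take $u$ uniform. Given the data, its coordinates are independent, with variances at most $\alpha^2$ and means $\mu_j=\alpha\tanh(\alpha\sum_iz_{0i}y_{ji})$. Since $n\alpha^2\le1/40$,
$$E\mu_j^2\le\alpha^4\{n+\alpha^2n(n+2)\}\le2n\alpha^4 .$$
Setting the cosine to zero when $w'=0$, every estimator therefore satisfies
$$E\cos^2\angle(w',u)\le(E|\mu|^2+\alpha^2)/r\le(2nr+1)/k .$$
By (4) and Markov's inequality,
$$\Pr\{\ell(w)\le r/16\}\le\frac{(2+r)(2nr+1)}k\le\frac1{10}+\frac1{800}+\frac2k+\frac1{40\sqrt k}<\frac14 .$$
Lemma 1 with $g=2$ gives $R_n(\mathcal P(G))\ge r/32$. $\square$

## S2 Proof of Proposition 2

**Lemma 2.** *Let $\mathcal Q$ be a space of symmetric $p\times p$ matrices of dimension less than $(n+1)(n+2)/2$. Let $z_1,\dots,z_n$ be independent standard normal vectors. For $0<\delta<1$,*
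$$\Pr\Big(\text{some }Q\succeq0\text{ in }\mathcal Q\text{ has }\operatorname{tr}Q=1\text{ and }\sum_{i\le n}z_i^\top Qz_i\le\delta\Big)\le C(n^2\delta)^{1/6}.$$

*Proof.* Denote the probability by $\pi$ and put $\tau=(n^2\delta)^{1/3}\ge\delta$. Add an independent vector $z_{n+1}$, and let $Z=(z_1,\dots,z_{n+1})$ and $e=e_{n+1}$.

Apply (F1) conditionally on $z_1,\dots,z_n$. With probability at least $\pi-C\sqrt\tau$, the space $Z^\top\mathcal QZ$ contains a matrix $Y\succeq0$ with $\sum_{i\le n}Y_{ii}\le\delta$ and $e^\top Ye\ge\tau$. Since $Y_{ij}^2\le Y_{ii}Y_{jj}$, dividing $Y$ by $e^\top Ye$ shows that
$$\operatorname{dist}_F(ee^\top,Z^\top\mathcal QZ)\le\sqrt{3\delta/\tau}.\tag{5}$$

The law of $Z$ is invariant under right multiplication by orthogonal matrices. The probability of (5) is therefore unchanged if $e$ is replaced by $a=\zeta/|\zeta|$, where $\zeta\sim N(0,I_{n+1})$ is independent of $Z$.

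By the dimension assumption, given $Z$ there is a symmetric matrix $H\perp Z^\top\mathcal QZ$ with $\|H\|_F=1$. The distance is at least $|a^\top Ha|$. Since $a$ is independent of $|\zeta|$ and $\Pr\{|\zeta|^2\le2(n+1)\}\ge1/2$, (F1) gives $\Pr(|a^\top Ha|\le x)\le C\sqrt{nx}$. Hence
$$\pi\le C\sqrt\tau+C\sqrt n\,(\delta/\tau)^{1/4}\le C(n^2\delta)^{1/6}.\qquad\square$$

*Proof of Proposition 2.* Use $n_0$ subjects as in Step 1, noting that $L\le n_0\le\sqrt{2m}$. Replace $\mathcal L$ by $\bigcup_i\mathcal L(G_i)$ and $\kappa$ by $cJ^{-6}n_0^{-3}$.

Apply Lemma 2 to each space $\Sigma^{1/2}\mathcal L(G_i)\Sigma^{1/2}$ with $\delta=n_0\kappa$, and apply Markov's inequality to $\operatorname{tr}(\Sigma^{-1}S)$. The true $\Sigma$ then satisfies (3) with probability at least $0.98$. The solutions of (3) form a relatively open set, so a solution $\Sigma'$ can be chosen measurably from a countable dense set.

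If both $\Sigma$ and $\Sigma'$ satisfy (3), then
$$\operatorname{tr}(\Sigma^{-1}\Sigma')\le\operatorname{tr}(\Sigma^{-1}S)/\kappa\le\Lambda,$$
and the same holds with the two matrices exchanged. Thus
$$\Lambda^{-1}\Sigma\preceq\Sigma'\preceq\Lambda\Sigma,\qquad\Lambda\le CJ^6m^{5/2}.\tag{6}$$
Since $A(\cdot)$ preserves order, an eigenvector for the smallest eigenvalue of $A(\Sigma')$ has loss at most $\Lambda^2$. $\square$

## S3 Proof of Proposition 3

Here "with high probability" means with probability at least $0.99$, conditionally on the preceding steps, with constants chosen accordingly. Fewer than thirty such events are used.

### Large samples

Let $n\ge C_0p$. By (F2), with high probability
$$(1-\delta)A\preceq A(S)\preceq(1+\delta)A,\qquad\delta=C\sqrt{p/n}\le1/2 .$$
Let $(\hat\gamma,\hat b)$ be the smallest eigenpair of $A(S)$, with $|\hat b|=1$. Let $v$ be the component of $\hat b$ orthogonal to $b_1$. Then $\hat\gamma\le3\gamma_1/2$ and $\hat b^\top A\hat b\le3\gamma_1$, while $v^\top Av\ge2\gamma_1|v|^2$ by (b). Therefore
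$$\tfrac14v^\top Av\le v^\top Av-\hat\gamma|v|^2=v^\top\{A-A(S)\}\hat b\le\delta\sqrt{3\gamma_1\,v^\top Av}.$$
It follows that $\ell(\hat b)\le v^\top Av/\gamma_1\le48\delta^2$.

From now on let $n<C_0p$. Then $cn\le\nu\le p$, and it suffices to prove $\ell(\hat b)\le C\lambda$.

### Analysis of Step 2

**Lemma 3.** *Suppose that (6) holds with $J=1$. With high probability,*
$$\Sigma=N_0+VV^\top,\qquad N\preceq N_0\preceq32N,\tag{7}$$
*where $V$ has $h\le Cm\log^3m/\nu$ columns.*

*Proof.* Consider one batch, first in coordinates where $\Sigma'=I$. The transformed space $\mathcal L$ contains both $I$ and $\Sigma^{-1}$. Identifying $T$ with the projection it represents, the likelihood ratio of the true law to the pilot law is proportional to $\exp(-\langle\Sigma^{-1}-I,T\rangle/2)$.

We have $\|\Sigma^{-1}-I\|_F\le\Lambda\sqrt m$, and a rounding cell has diameter at most $1/(\Lambda\sqrt m)$. The likelihood ratio thus varies by a factor less than two on each cell. Hence $S^\circ=E_\Sigma(\xi_1\xi_1^\top\mid\bar T)$ satisfies
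$$S^\circ/2\preceq\tilde S\preceq2S^\circ.\tag{8}$$

Each coordinate of $\bar T$ is an integer whose expected absolute value is bounded by a fixed polynomial in $m$. The entropy of $\bar T$ is therefore at most $Cm\log m$. Since the subjects are independent, the sum of the mutual informations $\mathrm I(\xi_i;\bar T)$ is at most this entropy. By symmetry,
$$\mathrm I(\xi_1;\bar T)\le CKm\log m/\nu .$$

Now use coordinates where $\Sigma=I$. The centered normal law maximizes entropy for given second moments, so
$$E(\operatorname{tr}S^\circ-p-\log\det S^\circ)\le2\,\mathrm I(\xi_1;\bar T).$$
Every eigenvalue of $S^\circ$ contributes a nonnegative amount to the left side. Each eigenvalue below $1/2$ contributes at least $\log2-1/2$. By Markov's inequality, with high probability the total number of such eigenvalues over all batches is at most $CK^2m\log m/\nu$.

On the orthogonal complement of their eigenvectors, (8) bounds the quadratic form of $N^{-1}$ by $32$. Hence $N^{-1}$ has at most $Cm\log^3m/\nu$ eigenvalues above $32$.

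For the other direction, $ES^\circ=I$ and operator convexity of the inverse give $E(I+S^\circ)^{-1}\succeq I/2$. By (8) and (F3), with high probability
$$N^{-1}\succeq\frac4K\sum_r(I+S_r^\circ)^{-1}\succeq I .$$
Thus all eigenvalues of $N^{-1/2}\Sigma N^{-1/2}$ are at least one, and at most $Cm\log^3m/\nu$ of them exceed $32$. Truncating them at $32$ gives (7). $\square$

We condition on (7). If the constant in the sample size condition is large enough, then $\theta\ge1$, $h\le\theta$, $\nu\ge\sqrt m$, and $h/\nu$ is as small as required below.

Let $\mathcal V:\mathbb R^p\to\mathcal H^h$ stack the operators $W(v)$ over the columns $v$ of $V$, so that
$$A=A(N_0)+\mathcal V^*\mathcal V .$$
In a fresh block write $\xi_i=Vf_i+z_i$, with independent $f_i\sim N(0,I_h)$ and $z_i\sim N(0,N_0)$. Let $\mathcal W$ and $\mathcal E$ stack the operators $\nu^{-1/2}W(\xi_i)$ and $\nu^{-1/2}W(z_i)$ respectively. Let $F$ have rows $\nu^{-1/2}f_i^\top$. If $S$ is the sample covariance matrix of the block, then
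$$\mathcal W=(F\otimes I)\mathcal V+\mathcal E,\qquad A_\omega(S)=\mathcal W^*\omega\mathcal W,\qquad I/2\preceq F^\top F\preceq2I.\tag{9}$$
The last relation holds with high probability by (F2). Operators on $\mathcal H$ act coordinatewise on powers of $\mathcal H$.

### A comparison for a fresh block

**Lemma 4.** *Let $D\succeq A_0$ and $0\preceq\omega\preceq I$ be independent of the block. Suppose that $\mathcal T_\omega=\omega^{1/2}\mathcal T(D)\omega^{1/2}$ has norm at most $\theta$ or trace at most $C\nu$. Then, with high probability,*
$$D+A_\omega(S)\asymp D+A_\omega(\Sigma).$$

*Proof.* We have $A_\omega(\Sigma)=A_\omega(N_0)+\mathcal V^*\omega\mathcal V$ and $A_\omega(N_0)\preceq32D$. By (9), the triangle inequality and Markov's inequality, it suffices to show that
$$E\|\omega^{1/2}\mathcal ED^{-1/2}\|\le C .$$
The independent Gaussian matrices $X_i=\omega^{1/2}W(z_i)D^{-1/2}$ satisfy $EX_i^*X_i\preceq32I$ and $EX_iX_i^*\preceq32\mathcal T_\omega$. Let $\Pi$ be the spectral projection of $\mathcal T_\omega$ on $(\theta,\infty)$. Under either hypothesis, its rank $\tau$ is at most $C\log^2m$.

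The tail bound in (F5) gives $E\max_i\|(I-\Pi)X_i\|^2\le C\theta\log m$. By (F4),
$$E\Big\|\nu^{-1}\sum_iX_i^*(I-\Pi)X_i\Big\|\le64+C\theta\log^2m/\nu\le C .$$

The matrix that stacks the $\nu^{-1/2}\Pi X_i$ has $\sigma^2\le C$. For an orthonormal basis $e_1,\dots,e_\tau$ of the range of $\Pi$ and any vectors $a_s$,
$$\operatorname{var}\sum_s\langle e_s,X_ia_s\rangle\le32\tau\sum_s|a_s|^2 .$$
Its blocks are independent, so $v^2\le32\tau/\nu$. The second part of (F5) bounds its expected norm by $C+C(\log^5m/\nu)^{1/2}\le C$. $\square$

### Analysis of Step 3

We have $\operatorname{tr}\mathcal T(D)=\operatorname{tr}(D^{-1}A_0)$, so $\operatorname{tr}\mathcal T(A_0)=p$. The weight in Step 3 satisfies the norm hypothesis of Lemma 4 with $D=A_0$. Hence
$$A_0\preceq A_1\preceq CA,\qquad\mathcal V^*\omega\mathcal V\preceq CA_1 .$$
The operator $R=\omega^{1/2}\mathcal VA_1^{-1}\mathcal V^*\omega^{1/2}$ on $\mathcal H^h$ therefore has norm at most $C$ and rank at most $p$. Since $\omega^{-1}=I+\mathcal T(A_0)/\theta$,
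$$\operatorname{tr}(A_1^{-1}\mathcal V^*\mathcal V)=\operatorname{tr}(R\omega^{-1})\le Cp+Chp/\theta\le Cp .$$
In the coordinates where $A_1=I$, there is thus an absolute constant $c_0>0$ such that
$$A_0\preceq I,\qquad c_0I\preceq A\preceq32I+\mathcal V^*\mathcal V,\qquad\operatorname{tr}A\le Cp.\tag{10}$$

Steps 4–6 are unchanged when $B$ is multiplied by a positive scalar. For the analysis we multiply it by $\gamma_1$. Then $1+\ell(b)=b^\top Ab/b^\top Bb$, and the minimum of this ratio is one.

### Analysis of Step 4

Suppose that $\operatorname{tr}(PB)\ge c_0k/2$. By Markov's inequality, (10) and (F1), with high probability $b'^\top Ab'\le Cp$ and $b'^\top Bb'\ge ck$. Hence $\ell(b')\le Cp/k\le C\lambda$.

### Analysis of Step 5

Suppose instead that $\operatorname{tr}(PB)<c_0k/2$. We construct a vector at which the criterion of Step 5 is at most $C\lambda$.

The eigenvalues of $(I-P)B$ are below $c_0/2$, so $(I-P)B\preceq A/2$. Choose $b_*$ with $b_*^\top Ab_*=b_*^\top Bb_*=1$, and put $a_0=PBb_*$. Then $a_0^\top b_*\ge1/2$, and $a_0a_0^\top\preceq PB$ by the Cauchy–Schwarz inequality.

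The matrix $H=I+\mathcal V^*\mathcal V/\lambda$ satisfies $H\preceq CA$. Therefore
$$a_0^\top H^{-1}a_0\ge(a_0^\top b_*)^2/b_*^\top Hb_*\ge c .$$
Rescale $a_0$ to a vector $a$ with $a^\top H^{-1}a=1$, so that $aa^\top\preceq C\,PB$. Put $b^\circ=H^{-1}a$ and $y^\circ=\mathcal Vb^\circ/\lambda$. Then
$$b^\circ=a-\mathcal V^*y^\circ,\qquad a^\top b^\circ=|b^\circ|^2+\lambda|y^\circ|^2=1,\qquad b^{\circ\top}Ab^\circ\le32+\lambda .$$

Apply (9) to the block of $S_2$, and set $y=\{F(F^\top F)^{-1}\otimes I\}y^\circ$, with $y=0$ if $h=0$. Then $|y|^2\le2/\lambda$. Our comparison vector is
$$b^\dagger=a-\mathcal W^*y=b^\circ-\mathcal E^*y .$$
Given $F$, the vector $\mathcal E^*y$ is centered normal. For every $b$,
$$\operatorname{var}(b^\top\mathcal E^*y\mid F)\le\nu^{-1}|y|^2\,b^\top A(N_0)b\le\frac{64|b|^2}{\lambda\nu}.$$
By (10), the conditional mean of $(\mathcal E^*y)^\top A\,\mathcal E^*y$ is at most $Cp/(\lambda\nu)=C\lambda$. Also, $a^\top b^\dagger$ is conditionally normal with mean one. Whatever its variance, its absolute value exceeds a small constant with high probability. Thus, with high probability,
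$$b^{\dagger\top}Ab^\dagger\le C\lambda,\qquad b^{\dagger\top}Bb^\dagger\ge c(a^\top b^\dagger)^2\ge c.\tag{11}$$

Because $\operatorname{tr}(PB)<c_0k/2$, the definition of $\Omega$ gives $aa^\top\preceq C\Omega$. It also gives $\mathcal W^*\mathcal W\preceq\lambda\Omega$. Hence
$$b^{\dagger\top}\Omega^{-1}b^\dagger\le2a^\top\Omega^{-1}a+2\lambda|y|^2\le C.\tag{12}$$

By Markov's inequality and (10), with high probability $\operatorname{tr}\Omega\le2k+Cp/\lambda\le C\nu\lambda$. The matrix $D=I+\lambda\Omega^{-1}\succeq A_0$ then satisfies
$$\operatorname{tr}\mathcal T(D)\le\operatorname{tr}D^{-1}\le\operatorname{tr}\Omega/\lambda\le C\nu .$$
Lemma 4 with $\omega=I$ yields $D+A(S_3)\asymp D+A$. The minimality of $b''$, together with (10)–(12), now gives
$$1+\ell(b'')\le C\,\frac{b^{\dagger\top}(I+\lambda\Omega^{-1}+A)b^\dagger}{b^{\dagger\top}Bb^\dagger}\le C\lambda .$$

### Analysis of Step 6

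In either case, one of the two candidates has loss at most $C\lambda$. Both are independent of $S_4$. For fixed $b$, the variable $b^\top A(S_4)b$ is an average of $\nu$ independent nonnegative Gaussian quadratic forms. It has mean $b^\top Ab$ and variance at most $2(b^\top Ab)^2/\nu$.

By Chebyshev's inequality, with high probability both candidates are evaluated within a factor two. Therefore
$$1+\ell(\hat b)\le4\min\{1+\ell(b'),\,1+\ell(b'')\}\le C\lambda .\qquad\square$$
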